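\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Leb}{\mathrm{Leb}}

\begin{document}

\title{A One-Step Contraction Proof of the Stability of AMM Price Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An automated market maker (AMM) depends on arbitrage to follow an outside price. Li, Dahmani, and Cai proved that the tracking error in their block-scale Markov model is geometrically ergodic in an exponentially weighted norm. They assume i.i.d.\ price shocks with a positive continuous density and an exponential moment, and that each block removes a fixed share of any large error with probability bounded below. This paper gives a short proof of their whole theorem under the same assumptions. We subtract one fixed measure from every row of the transition kernel and allow the remainder to be signed. When the exponent of the weight is small, a first-order expansion shows that the remainder has weighted norm below one. The same computation gives the drift inequality, and Banach's fixed-point theorem gives the invariant law and the geometric rate. Harris recurrence follows in a few lines. The contribution is a proof that needs no ergodic theorem for Markov chains, no coupling, and no auxiliary norm.
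\end{abstract}

\section{Introduction}
\label{sec:intro}

The price quoted by an automated market maker changes when someone trades against the pool. It follows a reference price because arbitrageurs profit from closing the gap. On a blockchain their trades arrive in blocks, may fail, and may close only part of that gap. Li, Dahmani, and Cai \cite{li2026} model this loop as a Markov chain. Their main result \cite[Theorem~1]{li2026} assumes regular, light-tailed shocks and a lower bound on the chance of correcting a large gap. It concludes that the chain has an exponential Lyapunov function, is positive Harris recurrent, and converges geometrically to a unique invariant law.

Existing routes to this result pass through a general ergodic theorem. The proof in \cite{li2026} verifies irreducibility, aperiodicity, a small-set condition, and a drift condition, and then invokes the theory of Meyn and Tweedie \cite{meyn2009}. Hairer and Mattingly \cite{hairer2011} and Ca\~nizo and Mischler \cite{canizo2023} give elementary proofs of the geometric convergence needed in that last step; see also \cite{delmoral2025}. These still require a separate argument to combine drift with minorization. A second line of work proves ergodicity for AMM models in which an arbitrageur moves the gap all the way to the no-trade band \cite{milionis2023,ladoczki2026}. In \cite{ladoczki2026} this makes the whole line a small set, which can fail when corrections are partial.

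This paper removes the general ergodic theorem from the proof. We follow Doeblin's classical argument, which subtracts a common part from all rows of the kernel, but we also subtract it from rows that do not contain it. For small errors the subtraction lowers the weighted mass by more than the shock adds. For large errors it may raise the mass, and arbitrage pays for the increase. Under the assumptions of \cite{li2026}, one block is therefore a strict contraction on probability laws in the norm weighted by $e^{\alpha\abs{x}}$, for every sufficiently small $\alpha>0$. We use no lemma from \cite{li2026}, and beyond basic measure theory we use only Banach's fixed-point theorem.

\section{The Tracking Loop at Block Scale}
\label{sec:model}

We recall the model of \cite{li2026}. Let $x_n$ and $z_n$ be the reference log-price minus the AMM log-price before and after block $n$ is executed. A shock to the reference price then gives
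\begin{equation}
    x_{n+1}=z_n+w_{n+1}.
    \label{eq:update}
\end{equation}

\paragraph*{Execution within a block.}
Block $n$ contains a finite ordered list $\mathcal M_n$ of transactions $(s_r,u_r,\gamma_r)$, $1\le r\le K_n$. Each has a direction $s_r\in\{-1,+1\}$, a size $u_r>0$, and a residual band $\gamma_r\ge0$. Starting from $\xi_0\coloneqq x_n$, set
\begin{align*}
    \chi_r&\coloneqq\1\{s_r\xi_{r-1}>0,\ \abs{\xi_{r-1}}\ge\gamma_r+u_r\},\\
    \xi_r&\coloneqq\xi_{r-1}-\chi_rs_ru_r.
\end{align*}
The block leaves the error $z_n\coloneqq\xi_{K_n}$ and delivers the correction $C_n\coloneqq\sum_r\chi_ru_r\ge0$. We need one fact about this rule.

\begin{proposition}
\label{prop:identity}
In every block, $\abs{z_n}=\abs{x_n}-C_n$.
\end{proposition}

\begin{proof}
If $\chi_r=1$, then $s_r$ is the sign of $\xi_{r-1}$ and $u_r\le\abs{\xi_{r-1}}$. Hence $\abs{\xi_r}=\abs{\xi_{r-1}}-\chi_ru_r$ for every $r$. Sum over $r$.
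\end{proof}

\section{Main Stability Result}
\label{sec:stability}

\subsection{Assumptions}

The three hypotheses are those of \cite{li2026}. We write $\Prob_x$ and $\E_x$ for the process started at $x_0=x$.

\begin{assumption}[Block-level closure]
\label{ass:model}
In each block, an execution and liquidity environment is drawn given $x_n$, and $\mathcal M_n$ is drawn given $x_n$ and that environment. Both draws use stochastic kernels that do not depend on $n$. Almost surely, all residual bands are at most a finite constant $\bar\gamma$.
\end{assumption}

\begin{assumption}[Disturbance]
\label{ass:noise}
The shocks are i.i.d.\ and exogenous, meaning that $w_{n+1}$ is independent of the history through block $n$. Their density $f$ is continuous and positive on $\R$, and $\E[e^{\eta\abs{w_1}}]<\infty$ for some $\eta>0$.
\end{assumption}

\begin{assumption}[Correction of large errors]
\label{ass:service}
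For some $x_\star>\bar\gamma$ and $\lambda_\star,p_\star\in(0,1]$,
\[
    \Prob_x\bigl(C_0\ge\lambda_\star(\abs{x}-\bar\gamma)\bigr)\ge p_\star
    \qquad\text{if }\abs{x}\ge x_\star.
\]
\end{assumption}

\subsection{Markov Properties}

By \eqref{eq:update} and Assumptions~\ref{ass:model} and \ref{ass:noise}, $\{x_n\}$ is a Markov chain with kernel
\begin{equation}
    \T(x,dy)=\E_x[f(y-z_0)]\,dy.
    \label{eq:kernel}
\end{equation}
Thus $\T(x,A)>0$ exactly when $\Leb(A)>0$. For such a chain, \emph{positive Harris recurrence} means that an invariant probability measure exists and that, from every starting point, each Borel set of positive Lebesgue measure is almost surely visited infinitely often.

For a signed measure $\sigma$ and a weight $V\ge1$, write $\sigma(\varphi)\coloneqq\int\varphi\,d\sigma$ and
\[
    \norm{\sigma}_V\coloneqq\int V\,d\abs{\sigma}
    =\sup_{\abs{\varphi}\le V}\abs{\sigma(\varphi)}.
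\]
This is the total variation norm of $V\sigma$, so the measures of finite norm form a Banach space. The probability measures in it form a closed subset $\mathcal P_V$.

\subsection{Stability Theorem}

The following statement contains \cite[Theorem~1]{li2026}.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:model}--\ref{ass:service} hold. For every sufficiently small $\alpha\in(0,\eta)$ there are $\rho\in(0,1)$ and $B,R<\infty$ such that $V(x)\coloneqq e^{\alpha\abs{x}}$ satisfies
\begin{equation}
    \T V(x)\le\rho V(x)+B\,\1\{\abs{x}\le R\},
    \qquad x\in\R.
    \label{eq:drift}
\end{equation}
The chain has exactly one invariant probability measure $\pi$ and is positive Harris recurrent. Moreover $\pi(V)<\infty$, and for all $x\in\R$ and $n\ge0$,
\begin{equation}
    \norm{\T^n(x,\cdot)-\pi}_V\le\rho^n\bigl(V(x)+\pi(V)\bigr).
    \label{eq:rate}
\end{equation}
\end{theorem}

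\begin{proof}
Before choosing $\alpha$, fix
\[
    m\coloneqq\E\abs{w_1}>0,\quad
    d\coloneqq\frac{4m}{p_\star},\quad
    R\coloneqq\max\Bigl\{x_\star,\,\bar\gamma+\frac{d}{\lambda_\star}\Bigr\}.
\]
Assumption~\ref{ass:service} gives
\begin{equation}
    \Prob_x(C_0\ge d)\ge p_\star\qquad\text{if }\abs{x}>R.
    \label{eq:fixed}
\end{equation}
By dominated convergence, $M(\alpha)\coloneqq\E[e^{\alpha\abs{w_1}}]$ equals $1+m\alpha+o(\alpha)$ as $\alpha\downarrow0$.

\emph{The one-block estimate.}
Proposition~\ref{prop:identity} gives $\abs{x_1}\le\abs{x_0}-C_0+\abs{w_1}$, so by independence
\begin{equation}
    \T V(x)\le V(x)\,M(\alpha)\,\E_x[e^{-\alpha C_0}].
    \label{eq:moment}
\end{equation}
The last factor is always at most $1$. For $\abs{x}>R$, by \eqref{eq:fixed}, it is at most
\[
    c(\alpha)\coloneqq1-p_\star+p_\star e^{-\alpha d}=1-4m\alpha+o(\alpha).
\]

Take $\alpha$ so small that $m\alpha\le\min_{\abs{t}\le R+1}f(t)$, and define
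\[
    \nu(dy)\coloneqq\frac{m\alpha}{V(y)}\,\1\{\abs{y}\le1\}\,dy,
    \qquad \nu(V)=2m\alpha.
\]
If $\abs{x}\le R$, then $\abs{z_0}\le R$, so the density in \eqref{eq:kernel} is at least $m\alpha$ on $[-1,1]$. Then $\T(x,\cdot)-\nu$ is nonnegative and its norm equals $\T V(x)-2m\alpha$. If $\abs{x}>R$, its norm is at most $\T V(x)+2m\alpha$ by the triangle inequality. Therefore
\begin{equation}
    \frac{\norm{\T(x,\cdot)-\nu}_V}{V(x)}\le
    \begin{cases}
        M(\alpha)-2m\alpha e^{-\alpha R}, & \abs{x}\le R,\\
        M(\alpha)c(\alpha)+2m\alpha, & \abs{x}>R.
    \end{cases}
    \label{eq:key}
\end{equation}
Both expressions on the right are $1-m\alpha+o(\alpha)$, so their maximum $\rho$ lies in $(0,1)$ for all small $\alpha$. This also proves \eqref{eq:drift} with $B=2m\alpha$: we have $\T V(x)-2m\alpha\le\rho V(x)$ for $\abs{x}\le R$, and $\T V(x)\le M(\alpha)c(\alpha)V(x)\le\rho V(x)$ otherwise.

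\emph{Convergence.}
By \eqref{eq:drift}, $\mu\mapsto\mu\T$ maps $\mathcal P_V$ into itself. Let $\sigma$ be the difference of two elements of $\mathcal P_V$. Since $\sigma(\R)=0$, \eqref{eq:key} gives, whenever $\abs{\varphi}\le V$,
\[
    \abs{\sigma\T(\varphi)}
    =\Bigl|\int\bigl(\T\varphi(x)-\nu(\varphi)\bigr)\,\sigma(dx)\Bigr|
    \le\rho\norm{\sigma}_V.
\]
So the map is a $\rho$-contraction of the complete metric space $\mathcal P_V$, and by Banach's theorem it has a fixed point $\pi\in\mathcal P_V$. Applying the contraction $n$ times to $\delta_x$ and $\pi$ gives \eqref{eq:rate}. If $\pi'$ is any invariant probability measure, then $\pi'(A)=\int\T^n(x,A)\,\pi'(dx)\to\pi(A)$ by bounded convergence, so $\pi'=\pi$.

\emph{Recurrence.}
Let $\Leb(A)>0$, so that $\pi(A)=\pi\T(A)>0$. Put $h(x)\coloneqq\Prob_x(x_k\notin A\text{ for all }k\ge0)$. By the Markov property and \eqref{eq:rate}, for every $x$,
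\begin{equation}
    \Prob_x(x_k\notin A\text{ for all }k\ge n)=\T^nh(x)\uparrow\pi(h).
    \label{eq:avoid}
\end{equation}
The term $n=0$ shows that $h\le\pi(h)$ everywhere. Since $h=0$ on $A$, integration gives $\pi(h)\le(1-\pi(A))\,\pi(h)$, so $\pi(h)=0$. All the probabilities in \eqref{eq:avoid} thus vanish, and $A$ is visited infinitely often almost surely.
\end{proof}

Estimate \eqref{eq:key} can be read as a budget in units of $m\alpha$. The shock costs one unit everywhere. Inside $[-R,R]$, subtracting $\nu$ saves two units. Outside, subtracting $\nu$ costs at most two units and arbitrage saves four. In both regions one unit is left over.

\subsection{Two Short Corollaries}

The proof of the theorem is complete, and neither corollary is needed for it. The statement in \cite{li2026} asserts that some exponent works, while the proof there allows any $\beta\in(0,\eta)$ with $(1-p_\star)M(\beta)<1$. The first corollary recovers that whole range.

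\begin{corollary}[Larger exponents]
\label{cor:range}
Let Assumptions~\ref{ass:model}--\ref{ass:service} hold, let $\beta\in(0,\eta)$, and suppose $(1-p_\star)M(\beta)<\rho'<1$. Then $W(x)\coloneqq e^{\beta\abs{x}}$ satisfies \eqref{eq:drift} with rate $\rho'$ and some $B',R'<\infty$. Moreover $\pi(W)<\infty$, and there are $D<\infty$ and $\theta\in(0,1)$ such that, for all $x$ and $n$,
\[
    \norm{\T^n(x,\cdot)-\pi}_W\le D\,\theta^nW(x).
\]
\end{corollary}

\begin{proof}
Inequality \eqref{eq:moment} holds with $\beta$ in place of $\alpha$. Hence $\T W/W\le M(\beta)$, and by Assumption~\ref{ass:service} this ratio has upper limit at most $(1-p_\star)M(\beta)$ as $\abs{x}\to\infty$. The drift inequality follows. Iterating it gives $\T^nW(0)\le1+B'/(1-\rho')$. By \eqref{eq:rate}, $\pi(\min\{W,k\})$ obeys the same bound for every $k$, so $\pi(W)<\infty$.

Apply Theorem~\ref{thm:main} with $\alpha\le\beta$, so that $V\le W$. For $\sigma_n\coloneqq\T^n(x,\cdot)-\pi$,
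\[
    \norm{\sigma_{n+1}}_W\le\abs{\sigma_n}(\T W)
    \le\rho'\norm{\sigma_n}_W+B'\norm{\sigma_n}_V.
\]
With $\kappa\coloneqq\max\{\rho,\rho'\}$, induction and \eqref{eq:rate} give
\[
    \norm{\sigma_n}_W\le(\kappa^n+B'n\kappa^{n-1})\bigl(W(x)+\pi(W)\bigr).
\]
Any $\theta\in(\kappa,1)$ now works.
\end{proof}

The second corollary records that the correction need not grow with the error.

\begin{corollary}[Corrections of fixed size]
\label{cor:fixed}
Theorem~\ref{thm:main} remains true if the cap $\bar\gamma$ is dropped and Assumption~\ref{ass:service} is replaced by the following condition: for some $R>0$ and $p_\star\in(0,1]$,
\[
    \Prob_x\bigl(C_0\ge4\,\E\abs{w_1}/p_\star\bigr)\ge p_\star
    \qquad\text{if }\abs{x}>R.
\]
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} does not use the cap, and it uses Assumption~\ref{ass:service} only through \eqref{eq:fixed}.
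\end{proof}

\section{Comparison with Earlier Proofs}
\label{sec:comparison}

\subsection{What We Borrow}

The model, the theorem, and the weight $V$ are due to Li, Dahmani, and Cai \cite{li2026}. Their proof already contains a form of \eqref{eq:moment} and the lower bound for the transition density on $[-1,1]$.

Cancelling a common measure against a difference of probability laws, and then taking a fixed point, is Doeblin's argument; see \cite[Sec.~2]{canizo2023}. Subtracting a matrix with equal rows is also familiar from the theory of ergodicity coefficients \cite{ipsen2011}. Decompositions of a kernel into a rank-one part and a part of small weighted norm appear in Kartashov's work \cite{kartashov1996}.

The idea of flattening the weight until one step contracts comes from Hairer and Mattingly \cite{hairer2011}, who use $1+\varepsilon V$ with a tuned $\varepsilon$. Here the exponent $\alpha$ plays that role. Finally, convergence in total variation from every starting point is known to imply Harris recurrence \cite{roberts2006}. We included a direct argument to keep the proof self-contained.

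\subsection{What the Proof Removes}

Relative to \cite{li2026}, the identity in Proposition~\ref{prop:identity} replaces an induction on the excess over the dead zone. The main saving is that \eqref{eq:key} replaces the appeal to the geometric ergodic theorem of \cite{meyn2009}, whose proof uses splitting, return-time estimates, and Kendall's renewal theorem.

One could instead follow the drift and minorization bounds of \cite{li2026} with an elementary Harris theorem. Both \cite{hairer2011} and \cite{canizo2023} require minorization on a level set that is large in terms of the drift constants. The proof in \cite{hairer2011} then tunes a new norm, identifies it with a Lipschitz seminorm, and estimates the kernel on pairs of states in two cases. The proofs in \cite[Sec.~3]{canizo2023} derive a local coupling inequality from the Hahn--Jordan decomposition. They then either tune a new norm or analyze a $2\times2$ system of recursive inequalities for two norms. On these routes the fixed-point, uniqueness, and recurrence steps still have to be carried out afterward.

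Our proof omits this middle layer. It adds the terms $\pm2m\alpha$ to the drift computation, which the theorem requires in any case, and it works with one starting state, one radius, and one norm. This is possible because execution never enlarges the error. To first order in $\alpha$, the loss inside $[-R,R]$ is thus at most $m\alpha$, however large $R$ is.

The theorems of \cite{meyn2009,hairer2011,canizo2023} apply to far more general chains. We also make no claim that our rate is sharp. The exponent is limited by the minimum of $f$ on $[-R-1,R+1]$, so $\rho$ may be very close to one.

\section{Conclusion}
\label{sec:conclusion}

This paper reproves the stability theorem of Li, Dahmani, and Cai under its original assumptions. For a small exponent, the transition kernel minus one fixed measure has weighted norm below one. The drift inequality, the unique invariant law, its exponential moment, geometric convergence, and positive Harris recurrence all follow from that computation by short direct arguments.

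\end{document}
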